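# Switch the Edges: Optimal Paths and Sharp Error Bounds for Graph Gradual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph gradual domain adaptation (GDA) self-trains a graph neural network along a generated path from a labeled source graph to an unlabeled target graph. Zeng et al. (2026) bound the error after $T$ stages on the Fused Gromov-Wasserstein (FGW) geodesic, with a path term $O(d_{\rm FGW}^q/T^{q-1})$. They assume a Hölder condition of exponent $q>1$, which forces the loss to be constant along the geodesic. We remove this condition and determine the optimal path term.

First (*error bound*), for the classification error with hard pseudo-labels, we improve the term to $O(d_{\rm FGW}^q/T^{q})$. Second (*new path*), we construct in polynomial time an edge-switching path with term $O(D^q/T)$. Here $D=O(d_{\rm FGW})$ is a nested transport distance that can vanish when $d_{\rm FGW}$ does not. Third (*optimality*), we prove that no path beats the smaller of these two rates in the worst case, and that a tagged version of the paths attains it with no accumulated training error. We also exhibit graphs on which the FGW geodesic gives error one and our path gives error zero.

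## 1 Introduction

Graph neural networks (GNNs) lose accuracy when the test graph differs from the training graph. GDA divides a large shift into small ones and retrains on pseudo-labels after each of them (Kumar et al., 2020). Intermediate graphs are rarely observed, so the learner must also choose the path.

Zeng et al. (2026) propose the FGW geodesic. Their main result (Theorems 1 and 2 there) states that, if each of $T$ stages has training error at most $\delta$, then the loss $\xi$ satisfies

$$
\xi(f_T,G_1)\le \xi(f_0,G_0)+C_{\rm f}\,\delta T+C\,\frac{d_{\rm FGW}(G_0,G_1)^q}{T^{q-1}}. \tag{1}
$$

Three issues remain. The Hölder assumption behind (1) implies that the unadapted model loses nothing on the target (Proposition 1). The FGW distance charges for differences that a GNN cannot detect, and it is NP-hard to compute (Breitung et al., 2026). Finally, the geodesic minimizes an upper bound, which need not make it the best path for the error. This leads us to ask:

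*How small can the error of graph GDA be after $T$ stages, and which path achieves it?*

**Contributions.** We keep the Lipschitz assumption on the layers and drop the assumptions on the loss. Let $\gamma$ be the normalized margin, and let $D_p$, $p\ge q$, be the nested distance of Section 3.3. Up to constants, the path terms are as follows.

| Result | Path | Path term |
|---|---|---|
| Zeng et al., Hölder loss | FGW geodesic | $d_{\rm FGW}^q/T^{q-1}$ |
| Theorem 2 | FGW geodesic | $(d_{\rm FGW}/(\gamma T))^q$ |
| Theorem 2 | switching path | $(D_p/(\gamma T^{1/q}))^p$ |
| Theorem 3, lower bound | every path | minimum of the last two and $1$ |

Our bounds also contain the label mismatch of the node coupling. The Hölder assumption hides this term, and some such term is unavoidable.

The main geometric result (Theorem 4) joins any two undirected graphs by $T$ steps of nested length $O(D_p/T^{1/q})$, with a constant independent of size and depth. For GNNs that average Lipschitz messages we may take $q=1$, and this path is then shortest up to a constant on every instance. Theorem 5 removes the term $\delta T$ for exact training, which determines the minimax error.

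## 2 Related Works

**Gradual Domain Adaptation.** Kumar et al. (2020) introduced the margin analysis of gradual self-training and showed that hard pseudo-labels are essential. We use their observation that a step shorter than the margin preserves a prediction. Wang et al. (2022) and He et al. (2023) bound the error by the Wasserstein length of the path, which does not decrease as a geodesic is subdivided. Saberi et al. (2024) prevent error propagation by restricting the family of distributions. For graphs, the closest works are Zeng et al. (2026) and Lei et al. (2026), whose bound also contains the path length. Recent methods learn the path with diffusion or flow models (Chen et al., 2026; Huang et al., 2026). We know of no earlier lower bound that covers all paths between two graphs.

**Graph Distances and Interpolation.** Our nested distance is a variant of the Weisfeiler-Lehman distance (Chen et al., 2022), the tree mover's distance (Chuang and Jegelka, 2022), and the metrics of Böker et al. (2023) and Rauchwerger et al. (2024). Those works show that such distances control GNNs, and Chen et al. (2022) compare theirs with a Gromov-Wasserstein distance. Lemma 1 adapts these facts. Linear geodesics are due to Sturm (2012) and Vayer et al. (2020). Mixing graphs by editing or sampling edges appears in Reeves et al. (2019) and Han et al. (2022). Our contribution is to bound the nested length of such a path and to prove its optimality.

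## 3 Preliminaries

### 3.1 Notations

A graph $G=(V,A,X,\mu)$ has a finite node set, a symmetric real matrix $A$, features $X$ in a normed space, and positive node weights $\mu$ summing to one. The source and target are $G_0$ and $G_1$, with labels $y_0$ and $y_1$.

For a coupling $\pi\in\Pi(\mu_0,\mu_1)$, we write $Z$ for its support and $z=(u,v)$, $z'=(u',v')$ for elements of $Z$. The norm of $L^p(\pi)$ is $\|\cdot\|_p$. We fix a depth $L\ge1$, exponents $1\le q\le p<\infty$ and a weight $\alpha\in(0,1)$, and we put

$$
b=(1-\alpha)^{1/q},\qquad c_\alpha=\frac1{\alpha(1-\alpha)},\qquad \kappa=\alpha^{-1/q}\,\frac{1+b}{1-b}.
$$

For $\alpha=1/2$ and $q=1$, these give $c_\alpha=4$ and $\kappa=6$.

### 3.2 Fused Gromov-Wasserstein Space

**Definition 1 (FGW distance).** Let $d_{\rm FGW}=\min_\pi F(\pi)$, where

$$
F(\pi)^q=(1-\alpha)\,\mathbb E_{\pi}\|X_0(u)-X_1(v)\|^q+\alpha\,\mathbb E_{\pi\otimes\pi}|A_0(u,u')-A_1(v,v')|^q .
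$$

The *linear path* of $\pi$ has node set $Z$ and weights $\pi$. At stage $t$ its features are $(1-\frac tT)X_0(u)+\frac tTX_1(v)$ and its edges are $(1-\frac tT)A_0(u,u')+\frac tTA_1(v,v')$. When $\pi$ minimizes $F$, this is the FGW geodesic.

### 3.3 Nested Transport Distance

**Definition 2 (Nested distance).** For a node $u$ of $G$ and a node $v$ of $G'$, let $d_0(u,v)=\|X(u)-X'(v)\|$ and

$$
w_l(u,v)^q=\min_{\tau\in\Pi(\mu,\mu')}\mathbb E_{\tau}\big[\alpha|A(u,u')-A'(v,v')|^q+(1-\alpha)\,d_{l-1}(u',v')^q\big],
\qquad d_l=\max\{d_{l-1},w_l\}.
$$

Put $d=d_L$, $D_p(\pi)=\|d\|_p$ and $D_p(G_0,G_1)=\min_\pi D_p(\pi)$.

By induction, $w_l$ is a Wasserstein distance over a pseudometric, so $d_l$ is a pseudometric on the nodes of all graphs. Since $w_l$ is nondecreasing in $l$, we have $d=\max\{d_0,w_L\}$. Intuitively, each pair of nodes may match its neighborhoods in its own way, whereas FGW uses one matching for all pairs.

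## 4 Theoretical Foundation

We set up the problem and the assumptions in Sections 4.1 and 4.2. We then bound the error on an arbitrary path (Section 4.3) and optimize the path (Section 4.4). Proofs are in Appendix A.

### 4.1 Problem Setup

Let $\mathcal F$ be the class of score functions $f$, with one coordinate per class, such that $\|f(u)-f(v)\|_\infty\le d(u,v)$. A model predicts its largest coordinate, with a fixed rule for ties. For $\gamma>0$, define the margin and the margin loss by

$$
\operatorname{mar}_f(u,j)=\tfrac12\Big(f_j(u)-\max_{i\ne j}f_i(u)\Big),\qquad
\xi_\gamma(f,G,y)=\mu\{u:\operatorname{mar}_f(u,y(u))<\gamma\}.
$$

**Definition 3 (Graph GDA).** A *path* is a sequence of graphs $H_0=G_0,H_1,\dots,H_T=G_1$. A *run* is a sequence $f_0,\dots,f_T\in\mathcal F$. Its training labels are $\hat y_0=y_0$ and, for $t\ge1$, the predictions $\hat y_t$ of $f_{t-1}$ on $H_t$. Its training errors are $\delta_t=\xi_\gamma(f_t,H_t,\hat y_t)$. The run is *exact* if every $f_t$ minimizes $\delta_t$ over $\mathcal F$.

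We write $\operatorname{err}(f_T)$ for the weight of misclassified target nodes. The *label mismatch* of a coupling is $\lambda(\pi)=\pi\{y_0(u)\ne y_1(v)\}$. A run never uses $y_1$, so any error bound must contain a term that relates the two labelings.

### 4.2 Assumptions

**Assumption 1 (Lipschitz layers).** A GNN computes $h_0=X$ and $h_l(u)=g_l(h_{l-1}(u),P_l(u))$, where $P_l(u)$ is the law of $(A(u,u'),h_{l-1}(u'))$ for $u'\sim\mu$. Its output is $f=h_L$, in a norm that dominates $\|\cdot\|_\infty$. For some $K\ge1$,

$$
\|g_l(h,P)-g_l(h',P')\|\le K\max\{\|h-h'\|,W(P,P')\},
$$

where $W^q$ is the optimal transport cost for $\alpha|a-a'|^q+(1-\alpha)\|h-h'\|^q$.

Assumptions A and B of Zeng et al. give the special case in which $g_l$ ignores its first argument. Layers $\varphi(h,\int\psi\,dP)$ with Lipschitz $\varphi$ and $\psi$ satisfy Assumption 1 with $q=1$.

We do not use their Hölder assumption (Assumption D). Its consequence, their Lemma 1, is the hypothesis of the following statement.

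**Proposition 1 (Degeneracy).** *Let $q>1$. If $|\xi(f,G)-\xi(f,G')|\le C\,d_{\rm FGW}(G,G')^q$ for all $G,G'$ on an FGW geodesic from $G_0$ to $G_1$, then $\xi(f,G_0)=\xi(f,G_1)$.*

Indeed, cutting the geodesic into $n$ equal pieces bounds the difference by $C\,d_{\rm FGW}^q\,n^{1-q}$, which tends to zero.

### 4.3 Error Bound

**Lemma 1 (Continuity).**

(a) *If $f$ satisfies Assumption 1, then $f/K^L\in\mathcal F$. Conversely, on any finite family of graphs, every member of $\mathcal F$ is computed by a GNN with $K=1$.*

(b) *For every coupling, $D_q(\pi)^q\le c_\alpha F(\pi)^q$.*

Hence our results apply to every GNN under Assumption 1, with $\gamma$ equal to its margin divided by $K^L$. Standard losses control $\delta_t$. For example, suppose that the unnormalized outputs are at mean distance at most $\delta$ from the one-hot pseudo-labels. Markov's inequality then gives $\delta_t\le4\delta$ for $\gamma=1/(4K^L)$. This is the training condition in (1), read with hard pseudo-labels.

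A *trajectory* is a random sequence $(U_0,\dots,U_T)$ in which $U_t$ is distributed as the node weights of $H_t$.

**Theorem 1 (Error bound).** *For every path, run and trajectory,*

$$
\operatorname{err}(f_T)\le\sum_{t=0}^T\delta_t+\Pr[y_0(U_0)\ne y_1(U_T)]+\Pr\Big[\max_{1\le t\le T}d(U_{t-1},U_t)\ge\gamma\Big].
$$

If we glue FGW-optimal couplings and use a union bound, the last term is at most $c_\alpha\gamma^{-q}\sum_t d_{\rm FGW}(H_{t-1},H_t)^q$. This recovers the form of (1). The union bound is wasteful, because it charges a fast node at every stage. Theorem 1 charges it once.

### 4.4 Optimal Path

The *switching path*, constructed in Section 5, gives each edge either its source value or its target value.

**Theorem 2 (Improved path term).** *Let $\pi$ be any coupling. Every run on its linear path or its switching path satisfies*

$$
\operatorname{err}(f_T)\le\delta_0+\sum_{t=1}^T\delta_t+\lambda(\pi)+\Delta,
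$$

*where $\Delta$ is, respectively,*

$$
\Delta_{\rm lin}=c_\alpha\Big(\frac{F(\pi)}{\gamma T}\Big)^q,\qquad
\Delta_{\rm sw}=\Big(\frac{\kappa\,D_p(\pi)}{\gamma\,T^{1/q}}\Big)^p .
$$

On the FGW geodesic, this gains a factor $T$ over (1). At $p=q=2$, the order used in the experiments of Zeng et al., the switching path keeps their rate $1/T$ and replaces $d_{\rm FGW}$ by $D_2$.

For $q=1$, the switching path gives both gains at once. By Jensen's inequality and induction, $d$ is nondecreasing in $q$. Lemma 1(b) at order $p$ therefore bounds $D_p^p$ by $c_\alpha$ times the $p$-th power of the FGW distance of order $p$. So for every $p\ge1$, we obtain the rate $T^{-p}$ with the smaller discrepancy.

Theorem 2 also holds for edge-level and graph-level classification (Appendix A.4).

We now show that no path does better. For $\bar F,\bar D>0$, put

$$
\mathcal R=\min\Big\{1,\ \Big(\frac{\bar F}{\gamma T}\Big)^q,\ \Big(\frac{\bar D}{\gamma T^{1/q}}\Big)^p\Big\}.
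$$

Call a labeled pair of graphs with a coupling $\pi$ *admissible* if each graph can be fitted with zero margin loss, $\lambda(\pi)=0$, $F(\pi)\le\bar F$ and $D_p(\pi)\le\bar D$.

**Theorem 3 (Lower bound for all paths).** *There is $c=c(\alpha,p,q)>0$ with the following property. For all $L,T,\gamma,\bar F,\bar D$, there is an admissible pair with two classes and scalar features such that every path with $T$ stages has an exact run with*

$$\operatorname{err}(f_T)\ge c\,\mathcal R.$$

*The coupling of this pair is the unique minimizer of both $F$ and $D_p$. The path may depend on all labels and may use any number of nodes, any edge weights, and extra feature coordinates.*

Extra coordinates are zero in $G_0$ and $G_1$, and the enlarged feature space has the norm $\max\{\|x\|,\|x_{\rm extra}\|_\infty\}$.

## 5 Methodology

The nested distance uses a different matching for each pair of nodes. An undirected graph cannot in general follow all these matchings at once. We avoid them in the construction and use them only in the analysis.

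**Definition 4 (Switching path).** Given $\pi$, the graph $H_t$ has nodes $(z,i)\in Z\times\mathbb Z_T$ with weights $\pi(z)/T$. Its features and edges are

$$
X_t(z,i)=\big(1-\tfrac tT\big)X_0(u)+\tfrac tTX_1(v),\qquad
A_t\big((z,i),(z',j)\big)=\begin{cases}A_1(v,v')&\text{if }(i+j)\bmod T<t,\\ A_0(u,u')&\text{otherwise.}\end{cases}
$$

The matrix $A_t$ is symmetric, and it is a 0/1 matrix if $A_0$ and $A_1$ are. At $t=0$ and $t=T$, the formula splits the nodes of $G_0$ and $G_1$ into copies. Splitting changes no distance, so we identify these graphs with $G_0$ and $G_1$. We do the same for the linear path.

**Theorem 4 (Speed of the switching path).** *There is $\sigma:Z\to[0,\infty)$ with $\|\sigma\|_p\le\kappa D_p(\pi)$ such that, for all $0\le s\le t\le T$, every node over $z$ in $H_s$ is within distance $\big(\frac{t-s}T\big)^{1/q}\sigma(z)$ of every node over $z$ in $H_t$.*

Let $q=1$ and let $\pi$ minimize $D_p$. Then each step has $D_p$-length at most $\kappa D_p(G_0,G_1)/T$. By the triangle inequality, every path has a step of length at least $D_p(G_0,G_1)/T$. The switching path is thus within a factor $\kappa$ of the best path for every pair of graphs.

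**Complexity.** Let $n_i=|V_i|$. Computing $d$ and an optimal $\pi$ takes $Ln_0n_1+1$ linear transport problems of size $n_0\times n_1$. A vertex solution has $|Z|\le n_0+n_1-1$, so each $H_t$ has fewer than $T(n_0+n_1)$ nodes.

**Remark.** Consider layers $\varphi(h,\int\psi\,dP)$ in which $\psi(a,h)$ is affine in $a$ on an interval containing the edge weights. By induction on the layers, such a GNN has the same outputs on the switching path and on the linear path. For these GNNs, $\Delta_{\rm sw}$ therefore applies to the linear path too.

**Removing the accumulated error.** Classes may overlap in the middle of a path, and then $\delta_t$ is large. We prevent this with node identifiers, a device familiar from work on GNN expressivity (Abboud et al., 2021).

Choose distinct codes $\chi(z)\in\{\pm1\}^{\lceil\log_2|Z|\rceil}$. For $i=0,1$, let $G_i^\varrho$ be the copy of $G_i$ on the node set $Z$, with weights $\pi$ and extra coordinates $\varrho\chi(z)$. The *tagged path* is

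$$
G_0,\ G_0^{\gamma/2},\ G_0^{\gamma},\ \dots,\ G_1^{\gamma},\ G_1^{\gamma/2},\ G_1 .
$$

Its middle part is the linear or switching path with $T-4$ stages for the diagonal coupling of $G_0^\gamma$ and $G_1^\gamma$. The construction uses no labels.

**Theorem 5 (Error bound without accumulation).** *Let $T\ge4+(4\kappa)^q$ and $\xi^*=\min_{f\in\mathcal F}\xi_\gamma(f,G_1,y_1)$. Every exact run on the tagged path satisfies*

$$
\operatorname{err}(f_T)\le8\delta_0+3\xi^*+4\lambda(\pi)+4^{p+1}\Delta,
$$

*where $\Delta$ is $\Delta_{\rm lin}$ or $\Delta_{\rm sw}$, according to the middle part.*

This bound needs no hypothesis on the intermediate graphs. On admissible pairs, its first three terms vanish. Choosing the better middle part and applying Theorem 3 gives the following.

**Corollary 1 (Minimax error).** *For $T\ge4+(4\kappa)^q$, with constants depending only on $\alpha,p,q$,*

$$
\sup_{\text{admissible pairs}}\ \inf_{\text{paths}}\ \sup_{\text{exact runs}}\operatorname{err}(f_T)=\Theta(\mathcal R).
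$$

## 6 A Case Study of Negative Transfer

The choice of distance also determines the coupling, and this can decide the outcome.

**Proposition 2 (Failure of the FGW geodesic).** *There are unweighted graphs on 36 nodes, labeled by the same function of the features, and a margin $\gamma$ with the following properties.*

(a) *We have $D_p(G_0,G_1)=0$. Every exact source model has target error $0$, and so does every exact run on the switching path of a $D_p$-optimal coupling.*

(b) *For every FGW-optimal coupling and every $T\ge6$, every exact run on the linear path has target error $1$.*

The graphs differ only in cycle lengths, which these GNNs cannot detect. The FGW coupling aligns the cycles and thereby permutes the classes.

## 7 Conclusions

We proved an error bound for graph GDA from Lipschitz layers alone and improved the rate on the FGW geodesic by a factor $T$. We also constructed an efficiently computable path governed by the smaller nested distance. A lower bound for all paths shows that the better of the two rates is optimal in the worst case.

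## A Proof

We use four elementary facts. The first two follow by induction on $l$ in Definition 2.

**(F1)** Let $\sim$ be a relation between the nodes of $G$ and $G'$. Suppose that whenever $u\sim v$, the features agree and some coupling is supported on pairs $u'\sim v'$ with $A(u,u')=A'(v,v')$. Then $u\sim v$ implies $d(u,v)=0$. In particular, splitting a node into copies changes no distance.

**(F2)** If two graphs have the same nodes, weights and edges, and their features differ by at most $\varrho$ at every node, then corresponding nodes are within distance $\varrho$.

**(F3)** If nodes with different labels are at distance at least $2\gamma$, some $f\in\mathcal F$ has zero margin loss. Take $f_j=\max\{-\gamma,\gamma-d(\cdot,S_j)\}$, where $S_j$ is class $j$ and $d(\cdot,\emptyset)=\infty$.

**(F4)** If $f\in\mathcal F$, $\operatorname{mar}_f(u,j)\ge\gamma$ and $d(u,v)<\gamma$, then $f$ predicts $j$ at $v$. This holds because the margin is 1-Lipschitz.

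### A.1 Proof for Continuity (Lemma 1)

(a) Suppose that $\|h_{l-1}(u)-h_{l-1}(v)\|\le K^{l-1}d_{l-1}(u,v)$ for all nodes. Since $K\ge1$, we get $W(P_l(u),P_l(v))\le K^{l-1}w_l(u,v)$. Assumption 1 then gives the same inequality at level $l$.

For the converse, we use the Fréchet embedding. Let $\Omega$ be the set of nodes of the family. Define layers with values in $(\mathbb R^\Omega,\|\cdot\|_\infty)$ recursively by

$$
g_l(h,P)=\big(\max\{\|h-h_{l-1}(\omega)\|,\ W(P,P_l(\omega))\}\big)_{\omega\in\Omega}.
$$

They satisfy Assumption 1 with $K=1$. By induction, $h_l(u)=(d_l(u,\omega))_\omega$ on $\Omega$, and hence $\|h_l(u)-h_l(v)\|_\infty=d_l(u,v)$. Compose the last layer with the 1-Lipschitz map $x\mapsto(\min_\omega[f_j(\omega)+x_\omega])_j$. The result equals $f$ on $\Omega$.

(b) Put $x(z)=d_0(u,v)$ and $r(z)^q=\mathbb E_{z'\sim\pi}|A_0(u,u')-A_1(v,v')|^q$. Choosing $\tau=\pi$ in $w_L$ gives

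$$
d(z)^q\le x(z)^q+\alpha r(z)^q+(1-\alpha)D_q(\pi)^q .
$$

Integrating yields $\alpha D_q(\pi)^q\le\mathbb E[x^q+\alpha r^q]\le F(\pi)^q/(1-\alpha)$, which is the claim. Substituting back, we also obtain

$$
d(z)^q\le\sigma_{\rm lin}(z)^q:=x(z)^q+\alpha r(z)^q+F(\pi)^q/\alpha,\qquad \mathbb E\,\sigma_{\rm lin}^q\le c_\alpha F(\pi)^q. \tag{2}
$$

∎

### A.2 Proof for Error Bound (Theorem 1)

Suppose that $y_0(U_0)=y_1(U_T)$, that every step is shorter than $\gamma$, and that $\operatorname{mar}_{f_t}(U_t,\hat y_t(U_t))\ge\gamma$ for all $t$. By (F4), $\hat y_t(U_t)=\hat y_{t-1}(U_{t-1})$ for each $t\ge1$. Hence $f_T$ predicts $\hat y_T(U_T)=y_0(U_0)=y_1(U_T)$ at $U_T$. The margin condition at stage $t$ fails with probability $\delta_t$, and a union bound finishes the proof. ∎

### A.3 Proof for the Switching Path (Theorem 4)

All copies of $z$ in $H_t$ are at distance zero. To compare $(z,i)$ with $(z,i')$, couple $(z',j)$ with $(z',j+i-i')$ and apply (F1). Write $z_t$ for the copy $(z,0)$ in $H_t$. By (F1), $d(z_0,u)=d(z_T,v)=0$. For $s\le t$, put

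$$
e_{st}(z)=d(z_s,z_t),\qquad E_{st}=\|e_{st}\|_q,\qquad \theta=(t-s)/T .
$$

*Step 1: a recursive inequality.* Let $\mathsf W$ be the $q$-Wasserstein distance on pairs (edge weight, node) for the cost $\alpha|a-a'|^q+(1-\alpha)d_{L-1}^q$. Then $w_L$ is the $\mathsf W$-distance between the laws of the two rows.

Fix $z$. For $z'\sim\pi$, let $P_t$ be the law of $(A_0(u,u'),z'_t)$ and let $Q_t$ be the law of $(A_1(v,v'),z'_t)$. Exactly $t$ of the $T$ copies of each $z'$ use $A_1$. Up to distance zero, the rows of $z_s$ and $z_t$ therefore have the laws

$$
(1-\tfrac tT)P_s+\theta P_s+\tfrac sTQ_s
\qquad\text{and}\qquad
(1-\tfrac tT)P_t+\theta Q_t+\tfrac sTQ_t .
$$

Coupling $z'_s$ with $z'_t$ and using $d_{L-1}\le d$ gives $\mathsf W(P_s,P_t)\le bE_{st}$ and $\mathsf W(Q_s,Q_t)\le bE_{st}$. Moreover, $\mathsf W(P_0,Q_T)=w_L(u,v)\le d(z)$. The triangle inequality gives

$$\mathsf W(P_s,Q_t)\le bE_{0s}+d(z)+bE_{tT}.$$

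Now couple the two mixtures term by term. This bounds $w_L(z_s,z_t)^q$ by the right side of

$$
e_{st}(z)^q\le(1-\theta)\,b^qE_{st}^q+\theta\,\big(d(z)+bE_{0s}+bE_{tT}\big)^q . \tag{3}
$$

The same bound holds for $d_0(z_s,z_t)^q=\theta^qd_0(z)^q\le\theta\, d(z)^q$. Since $d=\max\{d_0,w_L\}$, this proves (3).

*Step 2: distance to the endpoints.* Let $E^*=\max_t\max\{E_{0t},E_{tT}\}$, which is finite. If $s=0$ or $t=T$, then $E_{st}\le E^*$ and one of $E_{0s},E_{tT}$ vanishes. In that case (3) gives $e_{st}(z)\le d(z)+bE^*$. Taking norms yields $E^*\le\|d\|_q+bE^*$, so $E^*\le\|d\|_q/(1-b)$.

*Step 3: arbitrary stages.* Put $\zeta(z)=d(z)+\frac{2b}{1-b}\|d\|_q$. By Step 2 and (3),

$$e_{st}(z)^q\le(1-\alpha)E_{st}^q+\theta\zeta(z)^q.$$

Integrating gives $E_{st}^q\le\theta\|\zeta\|_q^q/\alpha$. Hence $e_{st}(z)^q\le\theta\,\sigma(z)^q$, where

$$
\sigma(z)^q=\zeta(z)^q+\tfrac{1-\alpha}{\alpha}\|\zeta\|_q^q . \tag{4}
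$$

The triangle inequality in $L^{p/q}$ gives $\|\sigma\|_p^q\le\|\zeta\|_p^q/\alpha$. Finally, $\|\zeta\|_p\le\frac{1+b}{1-b}D_p(\pi)$, so $\|\sigma\|_p\le\kappa D_p(\pi)$. ∎

### A.4 Proof for the Improved Path Term (Theorem 2)

Draw $z\sim\pi$ and let $U_t$ be the node over $z$ in $H_t$, choosing a uniform copy on the switching path. The label term in Theorem 1 is $\lambda(\pi)$.

On the linear path, apply (2) to $H_{t-1}$ and $H_t$ with the diagonal coupling. Each of $x$, $r$ and $F$ is divided by $T$, so every step is at most $\sigma_{\rm lin}(z)/T$. The last term in Theorem 1 is thus at most $\pi\{\sigma_{\rm lin}\ge\gamma T\}\le\Delta_{\rm lin}$.

On the switching path, Theorem 4 bounds that term by $\pi\{\sigma\ge\gamma T^{1/q}\}\le\Delta_{\rm sw}$. ∎

**Other tasks.** For edge-level tasks, assume $\|f(u,u')-f(v,v')\|_\infty\le d(u,v)+d(u',v')$. For graph-level tasks, assume $\|f(G)-f(G')\|_\infty\le\mathbb E_\pi d$ for every coupling. After scaling, these follow from Lemma 1 and the Lipschitz readouts of Zeng et al. (their Assumptions E and F).

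Define $\delta_t$ and $\lambda$ for node pairs or for the whole graph. The argument of Appendix A.2 then applies to two independent trajectories, or to the sequence of graphs. The speed $\sigma(z)$ becomes $\sigma(z)+\sigma(z')$ or $\mathbb E\sigma$, and likewise for $\sigma_{\rm lin}$. Theorem 2 follows, with $\Delta$ multiplied by $2^p$ for edges and unchanged for graphs.

### A.5 Proof for the Lower Bound (Theorem 3)

*Step 1: the graphs.* Put $J=T+1$ and

$$
\eta=\frac{24J\gamma}{\alpha^{1/q}},\qquad
\rho=\frac{4\gamma(24J)^{1/q}}{b},\qquad
\epsilon=\frac14\min\Big\{1,\Big(\frac{\bar F}\eta\Big)^q,\Big(\frac{\alpha^{1/q}\bar D}\rho\Big)^p\Big\}.
$$

Choose an integer $N\ge J^q$ with $(1-\alpha)\rho^qN>2\eta^q$. Set $R=\rho N^{1/q}$ and $M=\eta N^{1/q}$.

For $i=1,\dots,N$, both graphs have nodes $a_i,\bar a_i,r_i,\bar r_i$ with features $4iR,(4i+1)R,(4i+2)R,(4i+3)R$. The nodes $r_i,\bar r_i$ have weight $\epsilon/N$. The nodes $a_i,\bar a_i$ have weight $m=(1-2\epsilon)/(2N)\in[\frac1{4N},\frac1{2N}]$.

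The edges of $G_0$ are $r_ia_i$ and $\bar r_i\bar a_i$. The edges of $G_1$ are $r_i\bar a_i$ and $\bar r_ia_i$. All have weight $M$. The nodes $r_i$ form class 2 and the others form class 1. Let $\pi$ be the identity coupling. Then $\lambda(\pi)=0$, and (F3) applies to both graphs because $R\ge2\gamma$.

*Step 2: the discrepancies.* The two adjacency matrices differ in $8N$ entries, so

$$F(\pi)^q=8\alpha m\epsilon M^q\le4\epsilon\eta^q\le\bar F^q.$$

Let $\pi'$ have off-diagonal mass $\theta>0$. Its feature cost is at least $(1-\alpha)R^q\theta$. Every row satisfies $\sum_{u'}|A_0(u,u')-A_1(u,u')|^q\mu(u')\le2mM^q\le\eta^q$. So the diagonal part of $\pi'$ has structure cost at least $F(\pi)^q-2\alpha\theta\eta^q$. Our choice of $N$ gives $F(\pi')>F(\pi)$.

Next, let $u\mapsto\bar u$ exchange barred and unbarred partners, and let $n(u)$ be the neighbor of $u$ in $G_0$. In the distances below, the first node is in $G_0$ and the second is in $G_1$.

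The identity coupling matches the rows of $u$ and $\bar u$ with no edge cost. The coupling that exchanges $n(u)$ with its partner, and fixes all other nodes, does the same for the rows of $u$ and $u$. By induction, $d_l(u,\bar u)\le R$ and $d_l(u,u)\le bR$. Since $d(u,v)\ge R$ for $v\ne u$, the identity is the unique minimizer of $D_p$. The second coupling also gives

$$
d(u,u)^q\le\beta(u)+(1-\alpha)D_q(\pi)^q,\qquad \beta(u)=2\mu(n(u))R^q .
$$

We have $\beta\le\rho^q$ on the nodes $r_i,\bar r_i$, whose total weight is $2\epsilon$, and $\beta=2\epsilon\rho^q$ elsewhere. Thus $\mathbb E\beta^{p/q}\le4\epsilon\rho^p$. Taking norms in $L^{p/q}$ gives $D_p(\pi)^p\le4\epsilon\rho^p\alpha^{-p/q}\le\bar D^p$. The pair is admissible.

*Step 3: an exact run.* Fix any path. At stage $t$, let $g$ minimize the training error. Let $S_t$ be the set of nodes with training label 2 that $g$ fits with margin $\gamma$. Define

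$$
\varphi_t=\max\{-\gamma,\gamma-d(\cdot,S_t)\},\qquad f_t=(-\varphi_t,\varphi_t)\in\mathcal F .
$$

This model fits $S_t$ with margin $\gamma$. A node with training label 1 that $g$ fits with margin $\gamma$ is at distance at least $2\gamma$ from $S_t$, so $f_t$ fits it too. Hence $f_t$ is also a minimizer. It predicts class 2 only within distance $\gamma$ of $S_t$.

Let $I$ be the set of $i$ such that $f_T$ classifies the target node $r_i$ correctly, and put $H_J=G_1$. For each $i\in I$, tracing back gives a chain $u_0,\dots,u_J$ with $u_t\in H_t$ and $d(u_{t-1},u_t)\le\gamma$. It starts at some source node $r_j$ and ends at the target node $r_i$. We show that $|I|\le N/2$, and may assume that $I$ is nonempty.

*Step 4: few chains exist.* Write $x$ for the original scalar feature, and let $\nu_t$ be its law in $H_t$. Since $w_1\le d$, each step of a chain gives a coupling $(u',v')$ of the weights of $H_{t-1}$ and $H_t$ with

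$$
\mathbb E|A_{t-1}(u_{t-1},u')-A_t(u_t,v')|^q\le\gamma^q/\alpha,\qquad
\mathbb E|x(u')-x(v')|^q\le(\gamma/b)^q. \tag{5}
$$

In particular, the $q$-Wasserstein distance from $\nu_0$ to each $\nu_t$ is at most $J\gamma/b$. Define

$$
B_i=\{x:|x-(4i+1)R|\le R/4\},\qquad B_i'=\{x:R/4<|x-(4i+1)R|<R/2\}.
$$

The sets $B_i'$ are disjoint and lie at distance at least $R/4$ from $R\mathbb Z$, which supports $\nu_0$. Markov's inequality gives

$$
\sum_i\nu_t(B_i')\le\Big(\frac{4J\gamma}{bR}\Big)^q=\frac{J^q}{24JN}\le\frac1{24J}. \tag{6}
$$

For a node $u$ of any graph on the path, define the potential

$$
\Phi_i(u)=\mathbb E_{u'\sim\mu}\big[\min\{1,|A(u,u')|/M\}\,\mathbf 1\{x(u')\in B_i\}\big].
$$

Along the chain for $i$, we have $\Phi_i(u_0)=0$ and $\Phi_i(u_J)=m$. Under the coupling in (5),

$$
\Phi_i(u_t)-\Phi_i(u_{t-1})\le
\mathbb E\Big[\frac{|A_{t-1}(u_{t-1},u')-A_t(u_t,v')|}{M}\mathbf 1\{x(v')\in B_i\}\Big]
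+\Pr[x(v')\in B_i,\ x(u')\notin B_i].
$$

In the last event, either $x(u')\in B_i'$ or $|x(u')-x(v')|\ge R/4$. Hölder's and Markov's inequalities, with (5), give

$$
\Phi_i(u_t)-\Phi_i(u_{t-1})\le\frac{\nu_t(B_i)^{1-1/q}}{24JN^{1/q}}+\nu_{t-1}(B_i')+\frac1{24JN},
$$

where $0^0=1$. The sets $B_i$ are disjoint, so $\sum_i\nu_t(B_i)^{1-1/q}\le N^{1/q}$. Together with (6), this shows that each of the three terms sums over $i\in I$ to at most $1/(24J)$.

Summing over the $J$ steps gives $|I|\,m\le1/8$, so $|I|\le N/2$. Therefore $\operatorname{err}(f_T)\ge\epsilon/2$. Since $J\le2T$, this is at least $c\,\mathcal R$. ∎

### A.6 Proof for the Bound without Accumulation (Theorem 5)

Follow the nodes over $z\sim\pi$. By (F1) and (F2), the first two steps and the last two steps have length at most $\gamma/2$. Put $T'=T-4$. Since $T'\ge(4\kappa)^q\ge4$, we have $T'\ge T/2$.

*Long steps.* We claim that some middle step has length at least $\gamma$ with probability at most $4^p\Delta$.

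In the linear case, the diagonal coupling of $G_0^\gamma$ and $G_1^\gamma$ has FGW cost $F(\pi)$. Appendix A.4 then gives the bound $2^q\Delta_{\rm lin}$.

In the switching case, (F2) shows that the tags increase $d(z)$ by at most $2\gamma$. By (4) and Minkowski's inequality, they increase $\sigma(z)$ by at most $2\kappa\gamma$. A long step therefore requires

$$
\sigma(z)\ge\gamma (T')^{1/q}-2\kappa\gamma\ge\tfrac12\gamma (T')^{1/q}\ge\tfrac14\gamma T^{1/q},
$$

which has probability at most $4^p\Delta_{\rm sw}$.

*Training errors.* For $2\le t\le T-2$, nodes over different elements of $Z$ are at distance at least $2\gamma$. Nodes over the same element are at distance zero, so they have the same pseudo-label. By (F3), $\delta_t=0$ at these stages.

Setting the tags to zero increases no distance, by induction in Definition 2. So a member of $\mathcal F$ stays in $\mathcal F$ when composed with this erasure. Apply this to $f_0$. Wherever $f_0$ fits $y_0(u)$ with margin $\gamma$, (F4) gives $\hat y_1(z)=y_0(u)$, and the composed model fits that label. Hence $\delta_1\le\delta_0$.

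The argument of Appendix A.2, stopped at stage $T-1$, now gives

$$
B:=\pi\{\hat y_{T-1}(z)\ne y_1(v)\}\le2\delta_0+\lambda(\pi)+4^p\Delta .
$$

*The last two stages.* Let $f^*$ attain $\xi^*$. Comparison with $f^*$ composed with the erasure gives $\delta_{T-1}\le B+\xi^*$. By (F4),

$$\mu_1\{\hat y_T\ne y_1\}\le B+\delta_{T-1}\le2B+\xi^*.$$

Comparison with $f^*$ then gives $\delta_T\le2B+2\xi^*$. Finally,

$$\operatorname{err}(f_T)\le\mu_1\{\hat y_T\ne y_1\}+\delta_T\le4B+3\xi^*. \qquad∎$$

### A.7 Proof for the Case Study (Proposition 2)

Let $\Gamma$ have uniform node weights and three parts: four triangles, two 6-cycles, and one 12-cycle. Index the parts by $j\in\mathbb Z_3$. Part $j$ has label $j$ in $G_0$ and label $j+1$ in $G_1$. A node with label $j$ has feature $\varepsilon e_j$ in Euclidean $\mathbb R^3$. Let $\gamma=\varepsilon/4$, where $\varepsilon>0$ is chosen below.

(a) Every class has 12 nodes. Every node has exactly two neighbors, both in its own class. For any source and target nodes with the same label, some label-preserving bijection matches their neighbors, so their distance is zero by (F1). Nodes with different labels are at distance at least $\sqrt2\varepsilon$.

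Thus $D_p(G_0,G_1)=0$, and every optimal coupling has $\lambda=0$. An exact source model has $\delta_0=0$ by (F3), so it is correct on the target. By Theorem 4, all steps of the switching path have length zero. Then $f_{t-1}$ already fits $\hat y_t$ with margin $\gamma$, so every $\delta_t$ vanishes. Theorem 2 gives error zero.

(b) Write $F(\pi)^q=\alpha S(\pi)+\varepsilon'\lambda(\pi)$, where

$$S(\pi)=(\pi\otimes\pi)\{A(u,u')\ne A(v,v')\},\qquad \varepsilon'=(1-\alpha)(\sqrt2\varepsilon)^q.$$

The rows of $\Gamma$ are distinct. If $S(\pi)=0$ and $(u,v),(u,\tilde v)\in Z$, then $v$ and $\tilde v$ have the same row and so coincide. Hence $S$ vanishes exactly on the couplings induced by automorphisms. Automorphisms preserve the three parts, so their cost $F^q$ is $\varepsilon'$.

Suppose that an automorphism $\phi$ satisfies $\pi(u,\phi(u))>1/72$ for all $u$. Let $\theta$ be the mass of $\pi$ off the graph of $\phi$. Every pair $(u,v)$ with $v\ne\phi(u)$ disagrees with some pair $(u',\phi(u'))$, so $S(\pi)\ge\theta/72$. Also $\lambda(\pi)\ge1-\theta$. Therefore

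$$F(\pi)^q\ge\varepsilon'+\theta(\alpha/72-\varepsilon').$$

The remaining couplings form a compact set on which $S\ge s_0$ for some $s_0>0$ independent of $\varepsilon$. Choose $\varepsilon$ so that $\varepsilon'<\alpha\min\{s_0,1/72\}$. Then every FGW-optimal coupling is induced by an automorphism.

The linear path is therefore $\Gamma$ with feature $\varepsilon((1-\frac tT)e_j+\frac tTe_{j+1})$ on part $j$. Different parts stay at distance at least $\varepsilon/2=2\gamma$. By (F2), each step has length at most $\sqrt2\varepsilon/T$, which is less than $\gamma$ for $T\ge6$.

By (F3), (F4) and induction, every exact run has $\delta_t=0$ and keeps the label $j$ on part $j$. The true target label there is $j+1$, so the error is one. ∎

## B Limitations and Future Directions

- **Label mismatch.** The term $\lambda(\pi)$ is the error of copying labels along $\pi$, in the spirit of Courty et al. (2017). Our theorems measure what self-training loses relative to that coupling. They do not show that it can improve on the coupling.
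- **Scope of optimality.** Theorem 3 concerns the worst minimizer in the full class $\mathcal F$, and a particular architecture or optimizer may do better. Theorem 5 requires exact training and extra input coordinates. Optimality of the step length on every instance is proved only for $q=1$.
- **Sparse graphs.** As in (1), aggregation is normalized by the total node weight. The factor $K^L$ can be large for degree-normalized layers on sparse graphs. We report no experiments.
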